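\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Coherence of Random Euclidean\\
Distance Matrices: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalogerias and Petropulu bounded the coherence of the Euclidean distance
matrix of random points by means of the matrix Chernoff inequality. We give
a short, self-contained proof of their theorem, with the same hypotheses and
the same constants. In place of the matrix Chernoff inequality and the trace
inequalities behind it, we expand one matrix exponential and bound each term
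by a product of norms.
\end{abstract}

\section{Introduction}

The Euclidean distance matrix (EDM) of $N$ nodes
$\mathbf{p}_1,\ldots,\mathbf{p}_N\in\mathbb{R}^d$ has entries
\begin{equation}
\boldsymbol{\Delta}(i,j)\triangleq\|\mathbf{p}_i-\mathbf{p}_j\|^2,
\qquad 1\le i,j\le N.
\end{equation}
In sensor localization, acoustics and other applications, often only some of
these entries can be measured \cite{Dok,MO}. Since $\boldsymbol{\Delta}$ has
rank at most $d+2$, the others can be recovered by matrix completion,
provided that its coherence is small. Kalogerias and Petropulu
\cite[Theorem 2]{KP} proved an explicit coherence bound for nodes whose
coordinates are independent samples from a bounded atomless distribution.
Our purpose is to prove that theorem from first principles.

\textit{Relation to the literature -} Uniform coordinates were considered
in \cite{MO,Oh,ER}, and \cite{KP} corrected and generalized those results.
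The proof in \cite{KP} reduces the problem to the smallest eigenvalue of a
random Gram matrix. It then quotes Tropp's matrix Chernoff bound
\cite{Tropp}, which rests on Lieb's concavity theorem. We keep the
reduction, in shortened form, and prove the eigenvalue estimate directly.
The point is to replace each rank-one summand $\mathbf{y}\mathbf{y}^T$,
$\|\mathbf{y}\|\le1$, by the contraction
$\mathbf{I}-2\mathbf{y}\mathbf{y}^T$. After this substitution, the triangle
inequality and $\|\mathbf{A}\mathbf{B}\|\le\|\mathbf{A}\|\|\mathbf{B}\|$
already give the required constant.

Section II recalls the coherence assumptions. Section III contains the
theorem and its complete proof. Section IV compares the argument with
earlier ones and identifies the ideas that we borrow.

\section{Low Rank Matrix Completion}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral
norm of a matrix. Let $\mathbf{M}\in\mathbb{R}^{N\times N}$ have rank $r$
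and compact singular value decomposition (SVD)
$\mathbf{M}=\mathbf{U}\boldsymbol{\Sigma}\mathbf{V}^T$, and let $U$ and $V$
be the column spaces of $\mathbf{U},\mathbf{V}\in\mathbb{R}^{N\times r}$.

\begin{defn}[\cite{CR}]
With $\mathbf{U}_i$ denoting row $i$ of $\mathbf{U}$, the coherence of $U$
is $\mu(U)\triangleq(N/r)\max_i\|\mathbf{U}_i\|^2$.
\end{defn}

Cand\`es and Recht \cite{CR} bound the number of random entries needed to
recover $\mathbf{M}$ by nuclear norm minimization in terms of $N$, $r$ and
the parameters $\mu_0,\mu_1$ of two assumptions:
\begin{align*}
\mathbf{A0}\qquad&\max\{\mu(U),\mu(V)\}\le\mu_0,\\
\mathbf{A1}\qquad&\max_{i,j}|(\mathbf{U}\mathbf{V}^T)(i,j)|
\le\mu_1\sqrt{r}/N.
\end{align*}
Only these definitions are used below.

\section{The Coherence of Random EDMs}

Translating the nodes does not change $\boldsymbol{\Delta}$, so, as in
\cite{KP}, the coordinates are taken to have mean zero.

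\begin{thm}[{\cite[Theorem 2]{KP}}]\label{thm:main}
Let the $Nd$ coordinates of $\mathbf{p}_1,\ldots,\mathbf{p}_N$ be
independent, with a common atomless law $P$ on $[a,b]$, $a<0<b$. Write
$m_k\triangleq\int x^k\,dP$ and $c\triangleq\max\{|a|,|b|\}$, and suppose
that $m_1=0$. The cubic
$-\lambda^3+\alpha_2\lambda^2+\alpha_1\lambda+\alpha_0$, where
\begin{align*}
\alpha_0&\triangleq(m_4m_2-m_2^3-m_3^2)d,\\
\alpha_1&\triangleq-m_2^3d^2-m_2\\
&\quad+(m_2^3+m_3^2+m_2^2-m_4-m_4m_2)d,\\
\alpha_2&\triangleq m_2^2d^2+(m_4-m_2^2)d+m_2+1,
\end{align*}
has real positive roots $\lambda_1,\lambda_2,\lambda_3$. Set
\begin{equation}
\lambda^*\triangleq\min\{\lambda_1,\lambda_2,\lambda_3,m_2\},\quad
\theta\triangleq\frac{1+dc^2+d^2c^4}{\lambda^*}.
\end{equation}
If $t,\gamma\in[0,1]$ and
\begin{equation}\label{eq:N}
N\ge\frac{2\theta\left(\log(d+2)-\log\gamma\right)}{(1-t)^2},
\end{equation}
then, with probability at least $1-\gamma$, the matrix
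$\boldsymbol{\Delta}$ has rank $d+2$ and satisfies $\mathbf{A0}$ and
$\mathbf{A1}$ with
\begin{equation}\label{eq:mu}
\mu_0=\frac{\theta}{t(d+2)},\qquad\mu_1=\frac{\theta}{t\sqrt{d+2}}.
\end{equation}
\end{thm}

For $t=0$ the constants in \eqref{eq:mu} are read as $+\infty$. For $t=1$
or $\gamma=0$, no $N$ satisfies \eqref{eq:N}.

We first prove the one probabilistic estimate that is needed. Its statement
is a special case of \cite[Remark 5.3]{Tropp}; our contribution is the
proof.

\begin{lem}\label{lem:tail}
Let $\mathbf{y}_1,\ldots,\mathbf{y}_N\in\mathbb{R}^r$, $r\ge2$, be
independent and identically distributed, with $\|\mathbf{y}_i\|^2\le L$ and
$\xi\triangleq\lmin(\E\,\mathbf{y}_1\mathbf{y}_1^T)>0$. Let
$\mathbf{G}\triangleq\sum_i\mathbf{y}_i\mathbf{y}_i^T$. Then, for
$t\in[0,1]$,
\[
\mathbb{P}\{\lmin(\mathbf{G})\le tN\xi\}
\le r\exp\left(-\frac{N\xi(1-t)^2}{2L}\right).
\]
\end{lem}

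\begin{proof}
Rescale so that $L=1$, and put
$\mathbf{C}_i\triangleq\mathbf{I}-2\mathbf{y}_i\mathbf{y}_i^T$. The
eigenvalues of $\mathbf{y}_i\mathbf{y}_i^T$ lie in $[0,1]$. The $r\ge2$
eigenvalues of its mean are at least $\xi$ and sum to at most $1$, so they
lie in $[\xi,1-\xi]$. Thus
\[
\|\mathbf{C}_i\|\le1,\qquad\|\E\,\mathbf{C}_i\|\le1-2\xi.
\]

Consider a product $\mathbf{C}_{i_1}\cdots\mathbf{C}_{i_n}$ in which the
index $i$ occurs $k_i$ times, and condition on all $\mathbf{y}_i$ with
$k_i\ne1$. The factors that remain random are independent and occur once
each, so taking the conditional expectation replaces each of them, in its
place, by its mean. Multiplying norms gives
\begin{equation}\label{eq:word}
\|\E\{\mathbf{C}_{i_1}\cdots\mathbf{C}_{i_n}\}\|\le w_{k_1}\cdots w_{k_N},
\end{equation}
where $w_1\triangleq1-2\xi$ and $w_k\triangleq1$ for $k\ne1$.

The expansion of $(\sum_i\mathbf{C}_i)^n$ contains $n!/(k_1!\cdots k_N!)$
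products with multiplicities $k_1,\ldots,k_N$. Since
$\|\sum_i\mathbf{C}_i\|\le N$, we may take expectations in the exponential
series term by term. For $s\ge0$, \eqref{eq:word} yields
\[
\big\|\E\,e^{s\sum_i\mathbf{C}_i}\big\|
\le\sum_{k_1,\ldots,k_N\ge0}\ \prod_{i=1}^N\frac{w_{k_i}s^{k_i}}{k_i!}
=(e^s-2\xi s)^N.
\]
Now $\sum_i\mathbf{C}_i=N\mathbf{I}-2\mathbf{G}$. Dividing by $e^{sN}$ and
using $1-x\le e^{-x}$ twice, we obtain
\[
\big\|\E\,e^{-2s\mathbf{G}}\big\|\le(1-2\xi se^{-s})^N\le e^{-2N\xi s(1-s)}.
\]

If $\lmin(\mathbf{G})\le tN\xi$, then
$\tr e^{-2s\mathbf{G}}\ge e^{-2stN\xi}$. By Markov's inequality and
$\tr\mathbf{A}\le r\|\mathbf{A}\|$, this has probability at most
$r\,e^{-2N\xi s(1-t-s)}$. Take $s=(1-t)/2$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:main}.}
Set $r\triangleq d+2$ and
\[
\mathbf{y}_i\triangleq
\begin{bmatrix}1&\mathbf{p}_i^T&\|\mathbf{p}_i\|^2\end{bmatrix}^T,\qquad
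L\triangleq1+dc^2+d^2c^4,
\]
so that $\|\mathbf{y}_i\|^2\le L$. Let $\mathbf{X}\in\mathbb{R}^{N\times r}$
have rows $\mathbf{y}_i^T$, and let
$\mathbf{G}\triangleq\mathbf{X}^T\mathbf{X}=\sum_i\mathbf{y}_i\mathbf{y}_i^T$.
There are three steps.

\subsection{The singular subspaces of $\boldsymbol{\Delta}$}

Expanding $\|\mathbf{p}_i-\mathbf{p}_j\|^2$ shows that
\begin{equation}\label{eq:D}
\boldsymbol{\Delta}=\mathbf{X}\mathbf{D}\mathbf{X}^T,\qquad
\mathbf{D}\triangleq\begin{bmatrix}
0&\mathbf{0}&1\\ \mathbf{0}&-2\mathbf{I}_d&\mathbf{0}\\ 1&\mathbf{0}&0
\end{bmatrix}.
\end{equation}
Suppose that $\mathbf{G}$ is invertible. Then $\mathbf{D}\mathbf{X}^T$ maps
onto $\mathbb{R}^r$, so $\boldsymbol{\Delta}$ has rank $r$ and the same
column space as $\mathbf{X}$. By symmetry, this is also its row space. Every
compact SVD of $\boldsymbol{\Delta}$ therefore satisfies
$\mathbf{U}\mathbf{U}^T=\mathbf{V}\mathbf{V}^T
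=\mathbf{X}\mathbf{G}^{-1}\mathbf{X}^T$, all three being the orthogonal
projection onto that space. On the diagonal, this reads
\begin{equation}\label{eq:rows}
\|\mathbf{U}_i\|^2=\|\mathbf{V}_i\|^2
=\mathbf{y}_i^T\mathbf{G}^{-1}\mathbf{y}_i\le\frac{L}{\lmin(\mathbf{G})}.
\end{equation}

\subsection{Identifying $\lambda^*$}

With $h\triangleq d(m_4-m_2^2)+d^2m_2^2$ and $\mathbf{1}\in\mathbb{R}^d$ the
vector of ones, independence and $m_1=0$ give
\[
\mathbf{R}\triangleq\E\,\mathbf{y}_1\mathbf{y}_1^T=\begin{bmatrix}
1&\mathbf{0}&dm_2\\ \mathbf{0}&m_2\mathbf{I}_d&m_3\mathbf{1}\\
dm_2&m_3\mathbf{1}^T&h\end{bmatrix}.
\]
This matrix is positive definite. Indeed, let
$\mathbf{u}=(u_0,\ldots,u_{d+1})\ne\mathbf{0}$ and write
$\mathbf{p}_1=(x_1,\ldots,x_d)$. Then
$\mathbf{u}^T\mathbf{y}_1=u_0+\sum_j(u_jx_j+u_{d+1}x_j^2)$ is either a
nonzero constant or, for some $j$, has at most two zeros in $x_j$ whatever
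the other coordinates are. As $P$ is atomless,
$\mathbf{u}^T\mathbf{y}_1\ne0$ almost surely, and so
$\mathbf{u}^T\mathbf{R}\mathbf{u}=\E(\mathbf{u}^T\mathbf{y}_1)^2>0$.

In the middle block, pass to an orthonormal basis containing
$\mathbf{1}/\sqrt d$. This splits $\mathbf{R}$ into the direct sum of
$m_2\mathbf{I}_{d-1}$ and
\[
\mathbf{B}\triangleq\begin{bmatrix}
1&0&dm_2\\ 0&m_2&\sqrt d\,m_3\\ dm_2&\sqrt d\,m_3&h\end{bmatrix}.
\]
The characteristic polynomial of $\mathbf{B}$ is
\begin{align}
\det(\mathbf{B}-\lambda\mathbf{I})
&=(m_2-\lambda)\left[(1-\lambda)(h-\lambda)-d^2m_2^2\right]\nonumber\\
&\quad-dm_3^2(1-\lambda),\label{eq:cubic}
\end{align}
which multiplies out to the cubic in the theorem. Its roots are eigenvalues
of $\mathbf{R}$, hence real and positive. The least of them is at most the
diagonal entry $m_2$ of $\mathbf{B}$, so $\lmin(\mathbf{R})=\lambda^*$ for
every $d\ge1$.

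\subsection{Combining the estimates}

Apply Lemma \ref{lem:tail} with $\xi=\lambda^*=L/\theta$. By \eqref{eq:N},
we have $\lmin(\mathbf{G})>tN\lambda^*$ with probability at least
$1-\gamma$. On this event $\mathbf{G}$ is invertible,
$\boldsymbol{\Delta}$ has rank $r$, and \eqref{eq:rows} gives
\[
\|\mathbf{U}_i\|^2=\|\mathbf{V}_i\|^2\le\frac{\theta}{tN}=\frac{\mu_0r}{N}
\]
for all $i$, which is $\mathbf{A0}$. By the Cauchy--Schwarz inequality,
\[
|(\mathbf{U}\mathbf{V}^T)(i,j)|\le\|\mathbf{U}_i\|\|\mathbf{V}_j\|
\le\frac{\theta}{tN}=\frac{\mu_1\sqrt r}{N},
\]
which is $\mathbf{A1}$.\hfill$\square$

\medskip
The two special cases recorded in \cite[Theorem 3 and Corollary 1]{KP} can
be read off from \eqref{eq:cubic}.

\begin{cor}
If $m_3=0$, then
\[
2\lambda^*=\min\Big\{2m_2,\ 1+h-\sqrt{(1+h)^2-4d(m_4-m_2^2)}\Big\}.
\]
If $P$ is uniform on $[-1,1]$ and $\zeta\triangleq5d^2+4d+45$, then
\[
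\theta=\frac{90(1+d+d^2)}{\zeta-\sqrt{\zeta^2-720d}}.
\]
\end{cor}

\begin{proof}
For $m_3=0$, the roots of \eqref{eq:cubic} are $m_2$ and those of
$q(\lambda)\triangleq\lambda^2-(1+h)\lambda+d(m_4-m_2^2)$. In the uniform
case, $c=1$, $m_2=1/3$, $m_4=1/5$ and $1+h=\zeta/45$. Since
$q(1/3)=-(5d^2-8d+30)/135<0$, the smaller root of $q$ is below $m_2$ and
thus equals $\lambda^*$.
\end{proof}

\section{Discussion Regarding Related Proofs}

The reduction to $\lmin(\mathbf{G})$ and the matrix $\mathbf{R}$ are taken
from \cite{KP}, with precursors for the uniform law in \cite{MO,Oh,ER}. The
passage from $\mathbf{A0}$ to $\mathbf{A1}$ is from \cite{CR}. The standard
projection formula in Section III-A replaces the QR factorization and the
signed eigendecomposition used in \cite{KP}, and no law of large numbers is
needed for the positivity of $\mathbf{R}$. We note that
\cite[Eq.~(24)]{KP} prints $\mathbf{D}$ as a diagonal matrix. The correct
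form is \eqref{eq:D}, and the slip does not affect the conclusions there.

The main simplification is the proof of Lemma \ref{lem:tail}. The usual
derivations of this estimate separate the noncommuting summands of
$\mathbf{G}$ by the Golden--Thompson inequality \cite{AW} or by Lieb's
theorem \cite{Tropp}. Normalizing $\mathbf{R}$ to the identity, as is
customary in least squares approximation \cite{CDL}, still leaves a matrix
Chernoff bound to be quoted. The elementary treatments of matrix
concentration that we know also rely on a trace inequality. Oliveira
\cite{Oli} uses Golden--Thompson. Mackey et al.\ \cite{MJCFT} combine
exchangeable pairs with a mean value trace inequality. Tropp \cite{TroppEl}
bounds the expected norm through symmetrization and a trace form of the
inequality of arithmetic and geometric means. In our proof no two factors
are ever interchanged, so no such tool is required.

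Two ingredients of that proof are classical. Applying Markov's inequality to
the trace of an exponential is due to Ahlswede and Winter \cite{AW}.
Singling out the letters that occur exactly once in a product is a familiar
device of the moment method, used for example for random Cayley graphs by
Alon and Roichman \cite{AR}. What we have not seen elsewhere is its use on
the matrices $\mathbf{I}-2\mathbf{y}_i\mathbf{y}_i^T$ to obtain the
multiplicative lower tail. The coefficient $2$ is the largest one that gives
a contraction for every $\|\mathbf{y}_i\|\le1$, and it matters. With
$\mathbf{I}-\mathbf{y}_i\mathbf{y}_i^T$, the same steps give $(1-t)^2/4$ in
place of $(1-t)^2/2$, which would double the number of nodes required in
\eqref{eq:N}.

\section{Conclusion}

We have proved the coherence theorem of \cite{KP} for every dimension and
every admissible law, with its original sample size, failure probability and
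coherence parameters. Beyond basic linear algebra, the argument needs only
the exponential series and Markov's inequality.

\end{document}
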